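# A Direct-Sum Lower Bound for Parametric Communication for Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric (PAR) algorithm of Ding, Sadeghi and Rakotoarivelo solves communication for omniscience among $n$ users by $n$ parametric submodular function minimizations (SFM). In one pass, it obtains the minimum sum-rate of every prefix of a prescribed user ordering and the least weighted cost of every achievable sum-rate. We prove that the factor $n$ is necessary for these outputs in the entropy oracle model, whatever the query complexity of SFM turns out to be. The cost curve needs as many queries as about $n/2$ unrelated SFM problems on $n/2$ elements. The prefix sum-rates obey the same bound with the decision version of SFM. Both bounds hold for deterministic algorithms and, up to a constant factor, for randomized ones. In particular, deterministic algorithms need $\Omega(n^2\log n)$ queries, even for uncoded packets, if the number of packets is unrestricted. Up to polylogarithmic factors in the size and the largest value, the query exponent of PAR's complete output on integer polymatroids is exactly one more than that of SFM. With helpers, a single secret capacity costs as much as $\Omega(n)$ decision SFM problems of linear size, and the capacities of all prefixes cost as much as $\Omega(n^2)$. The bounds do not cover a single minimum sum-rate without helpers.

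## I. Introduction

Consider a set $V$ of $n$ users, each observing one component of a multiple random source. In *communication for omniscience* (CO), they broadcast until everyone knows the whole source [2]. The least total rate that achieves this, the minimum sum-rate, determines the secret capacity of the source. Its integral version is the number of transmissions in coded cooperative data exchange [3], [4]. Algorithms for general sources query the entropy function and rely on submodular function minimization (SFM).

Ding, Sadeghi and Rakotoarivelo [1] replaced the $O(n^2)$ SFM calls of [5] by $n$ parametric calls, as Kolmogorov [6] had done for graphs. Their PAR algorithm adds the users in a prescribed order and computes the principal sequence of partitions (PSP) of every prefix. It therefore gives the minimum sum-rate of every prefix, which its distributed version reports as users arrive. When the users are ordered by transmission cost, it also gives the cheapest rate vector for every achievable sum-rate.

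Can the remaining factor $n$ be removed? All $n$ minimizations concern the same entropy function, and related minimizations can often share their work [10]–[12]. A lower bound faces the obstacle that the query complexity of SFM is itself unknown. It is $O(n^2\log n)$ [7] and, for deterministic algorithms, $\Omega(n\log n)$ [8]. The closest result we know is the $\binom n2$ lower bound of Graur *et al.* [9] for minimizing a submodular function over nontrivial sets. We know of no earlier superquadratic query lower bound for any version of CO.

### A. Contributions

We embed many unrelated SFM instances in one source, so that each entropy value reveals one value of at most one instance. Let $\mathrm{SFM}(k)$ be the query complexity of SFM on $k$ elements, and $\mathrm{SFM}^{\mathrm d}(k)$ that of its decision version. For $n=k+m+1$, we prove:

- The minimum sum-rates of all prefixes need $m\cdot\mathrm{SFM}^{\mathrm d}(k)$ queries (Theorem III.5).
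- For any distinct positive weights, the least weighted cost as a function of the sum-rate needs $m\cdot\mathrm{SFM}(k)$ queries (Theorem III.6).

These bounds are for deterministic algorithms, and randomization loses only a constant factor. They hold separately for packet sources, finite linear sources and integer polymatroids, with SFM restricted to the same class.

We draw two consequences. Deterministic algorithms need $\frac18n^2\log_2n-O(n^2)$ queries on packet sources with exponentially many packets (Corollary III.8). For integer polymatroids, the complete output of PAR costs a factor $n$ more than SFM, up to polylogarithmic factors in $n$ and $H(V)$ (Theorem III.9).

With helpers, the factor $n$ appears already for one secret capacity, and the prefix problem needs $\Omega(n^2)\cdot\mathrm{SFM}^{\mathrm d}(\lfloor n/3\rfloor)$ queries (Theorem IV.1). For weighted graphs, exact online computation of the prefix strengths needs essentially cubic time under the online matrix-vector (OMv) conjecture (Theorem IV.3). Finally, deterministic one-pass protocols for arbitrary packet sources must forward exponentially many bits (Theorem V.1).

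The direct-sum lemma for decision trees is standard [13], [14]. Hiding a function on a subcube by separating scales, and the adversary in Appendix B, come from Chakrabarty, Graur, Jiang and Sidford [8]. The new part is the embedding of many instances into CO and its realization by actual sources.

### B. Organization

Section II gives the model. Section III proves the main bounds, Section IV treats helpers and graphs, and Section V treats distributed computation. Three auxiliary proofs are in the appendices.

## II. System Model

Number the users $1,\dots,n$ in the prescribed order and let $V_i=\{1,\dots,i\}$. Let $H(X)$ be the entropy of the observations of $X\subseteq V$. Write $H(X|Y)=H(X\cup Y)-H(Y)$ and $I(X;Y)=H(X)-H(X|Y)$. Throughout, $\mathcal C$ is one of three classes, in each of which $H$ is integer valued.

1. *Packet sources.* Each user holds a subset of a finite set of independent packets of unit entropy. If each packet has at most two holders, this is a pairwise independent network (PIN).
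2. *Finite linear sources* over a fixed field.
3. *Polymatroids.* These are all monotone submodular integer functions with $H(\emptyset)=0$. PAR applies to them, and we call them sources too.

Each class contains the packet sources. Each is closed under sums (independent unions), under deleting users, and under adding a user who observes nothing or everything.

### A. Minimum Sum-rate Problem

A rate vector $\mathbf r$ is achievable if $r(X)\ge H(X|V\setminus X)$ for all $X\subsetneq V$, where $r(X)=\sum_{i\in X}r_i$ [2]. Let $\Pi(X)$ be the set of partitions of $X$, and let $H[\mathcal P]=\sum_{C\in\mathcal P}H(C)$. For $|X|>1$, put

$$I(X)=\min_{\mathcal P\in\Pi(X),\,|\mathcal P|>1}\frac{H[\mathcal P]-H(X)}{|\mathcal P|-1}.\tag{1}$$

The minimum sum-rates of the subsystem $X$, for real and for integer rates, are [5]

$$R_{\rm ACO}(X)=H(X)-I(X),\qquad R_{\rm NCO}(X)=H(X)-\lfloor I(X)\rfloor.\tag{2}$$

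### B. Existing Results

Let $f_\lambda[\mathcal P]=H[\mathcal P]-\lambda|\mathcal P|$. The Dilworth truncation is $\hat f_\lambda(X)=\min_{\mathcal P\in\Pi(X)}f_\lambda[\mathcal P]$. By (1), the partition $\{X\}$ is a minimizer exactly when $\lambda\le I(X)$.

There is a finest minimizer $\mathcal Q_{\lambda,X}$, and it gets finer as $\lambda$ grows. The resulting chain is the PSP of $X$. Its critical points have the form $(H[\mathcal P]-H[\mathcal P'])/(|\mathcal P|-|\mathcal P'|)$ [1, Appendix A]. PAR computes $\mathcal Q_{\lambda,V_i}$ and $\hat f_\lambda(V_i)$ for all $i$ and all $\lambda\ge0$. We call this its *complete output*.

Fix weights $0<w_1<\dots<w_n$. For $0\le\lambda\le I(V)$, let $J(\lambda)$ be the minimum of $\sum_iw_ir_i$ over achievable vectors with $r(V)=H(V)-\lambda$. We call $J$ the *cost curve*. The minimum is attained by the vector that PAR returns, which satisfies $r(V_i)=\hat f_\lambda(V_i)$ for all $i$ [1, Section III]. Hence

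$$J(\lambda)=w_n\hat f_\lambda(V)-\sum_{i<n}(w_{i+1}-w_i)\hat f_\lambda(V_i).\tag{3}$$

### C. Query Complexity

We count oracle queries in the worst case. Randomized algorithms may err with probability $1/3$.

An *instance* on a $k$-set $B$ is an oracle for some $h\in\mathcal C$, together with the known integers $c\ge0$ and $D=h(B)$. Its objective is

$$g(S)=h(S)-c|S|,\qquad S\subseteq B.$$

The instance is *positive* if $B$ minimizes $g$. Let $\mathrm{SFM}(k)$ be the query complexity of computing $\min g$, and $\mathrm{SFM}^{\mathrm d}(k)$ that of deciding positivity, each maximized over $c$ and $D$. Both refer to the class $\mathcal C$ and to the kind of algorithm, deterministic or randomized, under discussion. Both problems are trivial for $c>D$, so we assume $c\le D$.

For polymatroids this is general integer SFM. Indeed, any normalized submodular $g$ becomes monotone after adding $c|S|$, and $k+2$ queries suffice to normalize it and find $c$ and $D$. Asking only for the minimum value loses nothing, since the last $k$ bits of $\min_S\{2^kg(S)+\sum_{j\in S}2^{j-1}\}$ describe a minimizer. Positivity captures the usual threshold question.

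**Lemma II.1.** *For a given integer $\theta$, deciding whether $\min g\ge\theta$ reduces, query for query, to deciding positivity of an instance in $\mathcal C$ on $k+1$ elements.*

*Proof.* Choose an integer $e\ge0$ such that $D'=\theta+(c+e)(k+1)\ge D+ek$. Give each user $e$ private packets. Add a user $z$ who observes everything and has enough private packets to bring the total entropy to $D'$. With $c+e$ in place of $c$, the objective is $g(S)$ if $z\notin S$, and $\theta+(c+e)(k+1-|S|)$ otherwise. The full set minimizes it exactly when $\min g\ge\theta$. ∎

The following standard fact [13], [14] is proved in Appendix A for completeness.

**Lemma II.2.** *Let $\varphi$ be a function of deterministic query complexity $d$ on a finite set of oracles. Computing $\varphi$ on each of $m$ separate oracles needs $md$ queries. If $\varphi$ is Boolean, so does deciding whether all $m$ values are true. For randomized complexities, both statements hold with $\Omega(md)$.*

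## III. Direct-Sum Approach

Our sources have a set $B$ of $k$ *base users*, followed by *hubs* $a_1,a_2,\dots$. Let $A_t=\{a_1,\dots,a_t\}$. We arrange that the arrival of $a_t$ poses the $t$th instance on $B$.

### A. Observations

For a fixed $t$ and $S\subseteq B$, let $\mathcal P_S$ be the partition of $B\cup A_t$ into the block $A_t\cup S$ and singletons.

**Lemma III.1.** *Suppose that $I(b;B\setminus\{b\})<\lambda<I(a_s;a_{s+1})$ for all $b\in B$ and all consecutive hubs. Then the singleton partition minimizes $f_\lambda$ on every subset of $B$, and every minimizer on $B\cup A_t$ has the form $\mathcal P_S$. Moreover,*

$$f_\lambda[\mathcal P_S]=f_\lambda[\mathcal P_\emptyset]+H(S|A_t)-\sum_{b\in S}\big(H(b)-\lambda\big).\tag{4}$$

*Proof.* Merging blocks $C$ and $C'$ changes $f_\lambda$ by $\lambda-I(C;C')$, and $I(C;C')$ is monotone in both arguments. If two consecutive hubs lie in different blocks, merging those blocks strictly decreases $f_\lambda$. If a block inside $B$ is not a singleton, splitting off one user strictly decreases $f_\lambda$. Equation (4) follows from the definition of $f_\lambda$. ∎

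**Example III.2.** Take a PIN with $B=\{1,\dots,k\}$ and $m+1$ hubs. User $b$ shares $k+b$ packets with $a_1$ and $k$ packets with each later hub. Consecutive hubs share $(m+3)k$ packets. For $0<\lambda<(m+3)k$, Lemma III.1 gives

$$\hat f_\lambda(B\cup A_t)=f_\lambda[\mathcal P_\emptyset]+\sum_{b\in B}\min\{0,\lambda-tk-b\}.$$

Each hub thus produces $k$ critical points in its own interval of $\lambda$. By (3), the cost curve has at least $mk$ breakpoints, although the PSP of $V$ has fewer than $n$. We next place an arbitrary SFM instance in each such interval.

### B. Nested Side Information

Taking the independent union of the instances does not work, since one entropy value would then carry information about all of them. We cancel the unwanted terms by adding packets. Let

$$u(S)=2^k-2^{k-|S|},$$

the entropy function of the source with one packet for each nonempty subset of $B$, held by that subset. The next lemma uses the Möbius representation of coverage functions (see, e.g., [15]).

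**Lemma III.3.** *Let $G\colon2^B\to\{0,\dots,M\}$ satisfy $G(\emptyset)=0$. Then $2^kMu-G$ is the entropy function of a packet source.*

*Proof.* For $e\subseteq B$, put

$$\omega_e=\sum_{T\subseteq e}(-1)^{|e\setminus T|}\big(G(B)-G(B\setminus T)\big).\tag{5}$$

Möbius inversion gives $\sum_{e\subseteq T}\omega_e=G(B)-G(B\setminus T)$, and hence $G(S)=\sum_{e:\,e\cap S\ne\emptyset}\omega_e$. Since $|\omega_e|\le2^kM$, we can give $2^kM-\omega_e$ packets to each nonempty set $e$. ∎

Let $h_1,\dots,h_m\in\mathcal C$ be instances on $B$ with the same parameters $c$ and $D$, and with objectives $g_1,\dots,g_m$. An object is *fixed* if it depends on $\mathcal C$ and the numerical parameters, but not otherwise on the instances.

**Lemma III.4.** *There are polymatroids $G_0,\dots,G_m$ on $B$ and fixed integers $\rho_1\ge\dots\ge\rho_m\ge0$ such that, with $G_{m+1}=0$, the following hold.*

*(a) $G_0$ is fixed, depends only on $|S|$, and satisfies $G_0(S)\ge\rho_1|S|$. For $1\le t\le m$, $G_t$ is a fixed multiple of $h_t$ plus a fixed function.*

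*(b) The function*

$$F(X\cup S)=G_0(B)-G_t(B)+G_t(S),\qquad X\subseteq A_{m+1},\ S\subseteq B,\tag{6}$$

*belongs to $\mathcal C$. Here $t$ is the largest index of a hub in $X$, or $0$ if $X=\emptyset$.*

*(c) For $1\le t\le m$, $B$ minimizes $G_t(S)-\rho_t|S|$ if and only if $h_t$ is positive.*

*(d) Let $\psi_t(\rho)=\min_S\{G_t(S)-\rho|S|\}$. For $1\le t\le m$, the value of $\psi_t$ at a fixed integer in $[0,\rho_t]$ determines $\min g_t$.*

*For the class of polymatroids, one can take $G_0(S)=mD|S|$ and $G_t(S)-\rho_t|S|=g_t(S)$.*

*Proof.* **Polymatroids.** Let $G_0(S)=mD|S|$. For $1\le t\le m$, let

$$G_t(S)=h_t(S)+(m-t)D|S|,\qquad \rho_t=c+(m-t)D.$$

Parts (a), (c) and (d) are immediate. The marginals of $h_t$ lie in $[0,D]$, so each $\Delta_j=G_j-G_{j+1}$ is monotone.

Consider the marginals of $F$ at $X\cup S$. The marginal of $b\in B$ is its marginal in $G_t$. The marginal of $a_s$ is $\sum_{t\le j<s}(\Delta_j(B)-\Delta_j(S))$. Both are nonnegative, and neither increases with $S$ or $t$. This proves (b).

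**Packet and linear sources.** Starting from $G_{m+1}=0$, define for $t=m,\dots,1$

$$K_t=2^kG_{t+1}(B),\qquad\eta_t=K_tu(B),\qquad\Lambda_t=k\eta_t+1,$$

$$G_t=\Lambda_th_t+K_tu,\qquad\rho_t=\Lambda_tc+\eta_t.$$

Let $G_0=2^kG_1(B)\,u$. All coefficients are fixed because $h_t(B)=D$. Since $c\le D$, we have $G_{t+1}(B)\le\eta_t\le\rho_t\le G_t(B)$, so the $\rho_t$ are nonincreasing. Also, $G_0(S)\ge2^kG_1(B)\ge k\rho_1$ for $S\neq\emptyset$. This gives (a).

By Lemma III.3, $G_0-G_1$ and all $K_tu-G_{t+1}$ are packet sources. Hence $G_j-G_{j+1}\in\mathcal C$ for $0\le j\le m$. Give the base users independent sources $\mathsf Y_0,\dots,\mathsf Y_m$ with these entropy functions, and let $a_t$ observe all of $\mathsf Y_0,\dots,\mathsf Y_{t-1}$. The entropy of $X\cup S$ is

$$\sum_{j<t}(G_j-G_{j+1})(B)+\sum_{j\ge t}(G_j-G_{j+1})(S),$$

which telescopes to (6). This proves (b).

For (c), write $G_t(S)-\rho_t|S|=\Lambda_tg_t(S)+\delta(S)$, where $\delta(S)=K_tu(S)-\eta_t|S|$. The function $\delta$ is nonincreasing and takes values in $[-k\eta_t,0]$. If $B$ minimizes $g_t$, it therefore minimizes the sum. Otherwise some $S$ lowers the first term by at least $\Lambda_t>k\eta_t$, and so lowers the sum.

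For (d), the bounds $0\le K_tu\le\eta_t<\Lambda_t$ give $\min g_t=\lfloor\psi_t(\Lambda_tc)/\Lambda_t\rfloor$. ∎

### C. Lower Bound for the Prefix Sum-rates

**Theorem III.5.** *Let $n=k+m+1$ with $k,m\ge1$. A deterministic algorithm that computes $R_{\rm NCO}(V_i)$ for all $i\ge2$, for every $n$-user source in $\mathcal C$, needs at least $m\cdot\mathrm{SFM}^{\mathrm d}(k)$ entropy queries. A randomized algorithm needs $\Omega(m\cdot\mathrm{SFM}^{\mathrm d}(k))$. The same bounds hold for $R_{\rm ACO}$.*

*Proof.* Choose $c$ and $D$ attaining $\mathrm{SFM}^{\mathrm d}(k)$. Given $m$ instances, take $F$ from Lemma III.4. Let $\beta$ be the common value of $G_0$ on singletons, and let $L=\beta+1$.

Add to $F$ an independent PIN in which each of $a_1,\dots,a_{m+1}$ shares $L$ packets with each base user, and consecutive hubs share $(m+2)L$ packets. Call the result $H$. Then $H\in\mathcal C$. By (6), each value of $H$ is computable from at most one query to one instance, and $H(B\cup A_t)$ is fixed.

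The PIN has no packet shared within $B$, so $I(b;B\setminus\{b\})\le\beta$. Lemma III.1 therefore applies to all $\lambda\in[L,(m+1)L]$. We have

$$H(b)=\beta+(m+1)L,\qquad H(S|A_t)=G_t(S)+(m+1-t)L|S|.$$

Thus (4) becomes

$$f_\lambda[\mathcal P_S]=f_\lambda[\mathcal P_\emptyset]+G_t(S)-(\beta+tL-\lambda)|S|.\tag{7}$$

For $t\le m$, put $\lambda_t=\beta+tL-\rho_t$. This integer lies in $[tL,tL+\beta]$, because $0\le\rho_t\le\beta$. By (7) and Lemma III.4(c), the one-block partition $\mathcal P_B$ minimizes $f_{\lambda_t}$ exactly when $h_t$ is positive. So $h_t$ is positive exactly when $I(B\cup A_t)\ge\lambda_t$, which by (2) means

$$R_{\rm NCO}(B\cup A_t)\le H(B\cup A_t)-\lambda_t.$$

The output thus decides all $m$ instances, and Lemma II.2 applies. Finally, $R_{\rm ACO}$ determines $R_{\rm NCO}$. ∎

### D. Minimum Weighted Sum-rate Problem

The cost curve concerns only the full system, yet it also contains all $m$ instances.

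**Theorem III.6.** *Let $n=k+m+1$ with $k,m\ge1$, and fix any weights $0<w_1<\dots<w_n$. A deterministic algorithm that computes the cost curve for every $n$-user source in $\mathcal C$ needs at least $m\cdot\mathrm{SFM}(k)$ entropy queries. A randomized algorithm needs $\Omega(m\cdot\mathrm{SFM}(k))$. This holds even if the curve is required only at integer sum-rates.*

*Proof.* Use the source of Theorem III.5, with $c$ and $D$ attaining $\mathrm{SFM}(k)$. Equation (7) with $t=m+1$ shows that $\{V\}$ is a minimizer at $\lambda=(m+1)L$. So $J$ is defined on $[L,(m+1)L]$.

On this range, $\hat f_\lambda(V_i)$ is affine in $\lambda$ for $i\le k$. By (7), $\hat f_\lambda(B\cup A_s)$ is an affine function plus $\psi_s(\beta+sL-\lambda)$. The marginals of $G_s=F(\cdot\,|A_s)$ lie in $[0,\beta]$. Hence $\psi_s(\rho)$ is zero for $\rho\le0$ and affine for $\rho\ge\beta$.

Fix $t\le m$ and let $\lambda\in[tL,(t+1)L]$. The argument $\beta+sL-\lambda$ is negative for $s<t$ and at least $\beta$ for $s>t$. So (3) gives

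$$J(\lambda)=\xi_t(\lambda)-(w_{k+t+1}-w_{k+t})\,\psi_t(\beta+tL-\lambda)$$

for an affine function $\xi_t$. The last term vanishes at the integers $tL+\beta$ and $(t+1)L$, so the values of $J$ there determine $\xi_t$. The curve then gives $\psi_t$ at every integer in $[0,\beta]$, and hence $\min g_t$ by Lemma III.4(d). Lemma II.2 completes the proof. ∎

### E. Complexity

Every query lower bound for SFM now transfers to the output of PAR with an extra factor of order $n$. The bound in [8] is stated for general submodular functions. Appendix B shows that its adversary can be realized by packets.

**Lemma III.7.** *For deterministic algorithms and packet sources, $\mathrm{SFM}^{\mathrm d}(2j+1)\ge j\log_2j-O(j)$. The hard instances have $\log D=O(j^2)$.*

**Corollary III.8.** *On packet sources, deterministic computation of the prefix sum-rates, or of the cost curve, needs $\frac18n^2\log_2n-O(n^2)$ queries. Sources whose entropies are $O(n^3)$-bit integers suffice.*

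*Proof.* Apply the two theorems to the instances of Lemma III.7, with an odd $k=n/2+O(1)$. The value $\min g$ decides positivity. The recursion in Lemma III.4 gives $\log H(V)=O(m(k+\log D))$. ∎

The next theorem shows that the factor $n$ is also sufficient, for any SFM routine. In it, $\tilde O$ hides factors polylogarithmic in the size of the ground set and in a known bound $M$ on the absolute function values.

**Theorem III.9.** *For each $\sigma\ge1$, the following are equivalent, for deterministic and for randomized algorithms alike.*

1. *A minimizer of every integer submodular function on $k$ elements can be found with $\tilde O(k^\sigma)$ queries.*
2. *The complete output of PAR for every integer polymatroid on $n$ users can be computed with $\tilde O(n^{\sigma+1})$ queries.*

*Proof.* (2)⇒(1). If $|g|\le M$, then $h(S)=g(S)-g(\emptyset)+2M|S|$ is a polymatroid, and two queries give $D=O(kM)$. Use the source of Theorem III.5 with $m=k$ and the polymatroid case of Lemma III.4. It has $H(V)=O(k^4M)$. By (7), the block of $a_t$ in $\mathcal Q_{\lambda_t,B\cup A_t}$ is $A_t\cup S_t$, where $S_t$ is the smallest minimizer of $g_t$. Apply Lemma II.2 to the function that maps an instance to its smallest minimizer.

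(1)⇒(2). We use the usual bisection for parametric problems (cf. [16]). Let $U_\lambda$ be the block of user $i$ in $\mathcal Q_{\lambda,V_i}$. By [1, Section III], it is the smallest minimizer of the submodular function

$$X\mapsto H(X)-\sum_{C\in\mathcal Q_{\lambda,V_{i-1}}:\,C\subseteq X}(H(C)-\lambda)\tag{8}$$

over sets consisting of $i$ and blocks of $\mathcal Q_{\lambda,V_{i-1}}$. The blocks outside $U_\lambda$ are unchanged, and $U_\lambda$ shrinks as $\lambda$ grows.

Compute $U_0$ and $U_M$. In each round, bisect every current interval $[\lambda',\lambda'']$ with $U_{\lambda'}\ne U_{\lambda''}$. At its midpoint, only blocks inside $U_{\lambda'}\setminus U_{\lambda''}$ are undecided. These differences are disjoint, so the SFM problems of one round have total size at most $n$. Clearing denominators and breaking ties by cardinality keeps their values polynomial in $nM$. A round therefore costs $\tilde O(n^\sigma)$ queries. A randomized routine is repeated $O(\log(nM))$ times, keeping the best set.

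After $O(\log(nM))$ rounds, the remaining intervals have length at most $n^{-2}$. Critical points have denominators below $n$, so each interval identifies its critical point. At most $n$ more queries give the entropies of the new blocks. Summing over $i$ proves (2). ∎

## IV. Related Problems

### A. Secret Capacity

Suppose that only a set $Z$ of at least two *active* users must attain omniscience, and the others are helpers. Let $R(V,Z)$ be the minimum of $r(V)$ subject to

$$r(V\setminus Y)\ge H(V)-H(Y)\quad\text{for all }Y\subseteq V\text{ with }Y\cap Z\ne\emptyset.\tag{9}$$

Csiszár and Narayan [2] proved that the secret capacity is $H(V)-R(V,Z)$. For a prefix $V_i$, the active set is $Z\cap V_i$.

**Theorem IV.1.** *Let $n=k+\ell+2m$ with $k,\ell,m\ge1$. There are an active set and $m$ prefixes, the last being $V$, with the following property. Computing the secret capacities of these prefixes for every source in $\mathcal C$ needs $\ell m\cdot\mathrm{SFM}^{\mathrm d}(k)$ queries deterministically, and $\Omega(\ell m\cdot\mathrm{SFM}^{\mathrm d}(k))$ with randomization.*

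For $m=1$, this bounds the cost of a single secret capacity. For $k,\ell,m=\Theta(n)$, the prefix problem has the quadratic factor that PAR avoids without helpers. By Lemma III.7, the deterministic bounds for packet sources are $\Omega(n^2\log n)$ and $\Omega(n^3\log n)$, respectively.

*Proof.* Order the users as $B,z_1,\dots,z_\ell,a_1,d_1,\dots,a_m,d_m$. The $z_j$ and $d_s$ are active, and the helpers form $E=B\cup A_m$. Take $\ell m$ instances $h_{j,s}$ with common parameters attaining $\mathrm{SFM}^{\mathrm d}(k)$.

To each active user $z$, assign a source $F_z$ on $E$ of total entropy $W=G_0(B)$:

- $F_{z_j}$ is the source (6) for $h_{j,1},\dots,h_{j,m}$, with $a_{m+1}$ deleted. Write $G_{j,s}$ for its function $G_s$. The fixed objects $G_0$ and $\rho_s$ are the same for all $j$.
- $F_{d_s}$ has $W$ packets, all held by every hub. The base users hold disjoint sets of $\rho_s$ of them. This is possible since $k\rho_s\le W$.

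Take these sources independent. By Lemma III.3 on $E$, add an independent packet source that makes the total entropy function on $E$ fixed. Let each active user $z$ observe everything except $F_z$.

Sets with no active user now have fixed entropy. Sets with at least two have the fixed entropy $H(V)$. For the remaining sets,

$$H(\{z\}\cup Y)=H(V)-W+F_z(Y),\qquad Y\subseteq E.$$

So each entropy query needs at most one query to one instance.

Consider the prefix ending at $d_s$, and let $R_s$ be its minimum sum-rate. This prefix has entropy $H(V)$. We claim that $R_s\le W$ if and only if $h_{1,s},\dots,h_{\ell,s}$ are all positive.

Suppose $\mathbf r$ satisfies (9) for the prefix and has total at most $W$. Complements of singletons in (9) give $\mathbf r\ge0$. The sets $\{z\}$ then show that the total is exactly $W$ and that all active users have rate zero. For such vectors, (9) is equivalent to

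$$r(Y)\le F_z(Y)\quad\text{for all }Y\subseteq B\cup A_s\text{ and all active }z\text{ in the prefix}.\tag{10}$$

Taking $z=d_s$ gives $r_b\le\rho_s$ for every $b\in B$. Taking $z=z_j$ and $Y=A_s\cup S$ gives

$$G_{j,s}(B)-G_{j,s}(S)\le r(B\setminus S)\le\rho_s|B\setminus S|.$$

By Lemma III.4(c), every $h_{j,s}$ is positive.

Conversely, suppose they are all positive. Give rate $\rho_s$ to each base user, rate $W-k\rho_s$ to $a_s$, and zero to everyone else. Inequality (10) holds for $z=d_{s'}$ with $s'\le s$, because $\rho_s\le\rho_{s'}$. For $z=z_j$ and $a_s\in Y$, it follows from Lemma III.4(c). For $z=z_j$ and $a_s\notin Y$, we have

$$r(Y)=\rho_s|Y\cap B|\le G_0(Y\cap B)\le F_{z_j}(Y).$$

This proves the claim. The $m$ capacities therefore decide whether all $\ell m$ instances are positive, and Lemma II.2 applies. ∎

### B. Network Strength and the PIN Model

A hub can also make the minimum sum-rate reveal a chosen quantity about the earlier users. Let $F$ be any packet source on $B$ with $F(b)\le M$ for all $b$, where $M\ge1$ is an integer. Put

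$$\gamma(T)=\sum_{b\in T}F(b)+F(B\setminus T)-F(B),\qquad\mu=2M,\qquad\nu=k^2\mu.$$

Given nonempty sets $T_1,\dots,T_m\subseteq B$, let $y_{0,b}=0$. For $t\ge1$, let $y_{t,b}=t\nu$ if $b\in T_t$, and $y_{t,b}=(t+1)\nu$ otherwise.

**Lemma IV.2.** *Add to $F$ a PIN in which each pair of base users shares $\mu$ packets, consecutive hubs share $(m+1)\nu$, and $a_t$ shares $y_{t,b}-y_{t-1,b}\ge0$ with $b$. Then, for $1\le t\le m$,*

$$I(B\cup A_t)=t\nu+\mu\Big(k-\frac{|T_t|+1}{2}\Big)+\frac{\gamma(T_t)}{|T_t|}.$$

The proof is in Appendix C. In a PIN, $I(V_i)$ is the strength of the weighted graph induced on $V_i$. In the *online strength problem*, each vertex arrives with its edges to earlier vertices, and the exact strength must be reported before the next arrival.

We use the following consequence of the OMv conjecture [17, Section 2.2]. Suppose an $N\times N$ Boolean matrix is given, and $N$ pairs of a row set and a column set arrive online. For no $\epsilon>0$ can an algorithm with error probability at most $1/3$ report, in total time $O(N^{3-\epsilon})$, whether each selected submatrix contains a one.

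**Theorem IV.3.** *Under the OMv conjecture, for no $\epsilon>0$ can the online strength problem on $n$ vertices with integer weights $O(n^4)$ be solved in total time $O(n^{3-\epsilon})$, even with error probability $1/3$.*

*Proof.* Let $F$ be the PIN of the bipartite graph of the matrix, with one additional isolated vertex. Take $k=2N+1$ and $m=M=N$. Here $\gamma(T)$ is the number of edges that meet $T$.

When the $t$th pair arrives, let $T_t$ be the complement in $B$ of the selected rows and columns. Insert $a_t$ as in Lemma IV.2. The reported strength gives $\gamma(T_t)$, which is less than the total number of edges exactly when the submatrix contains a one. The reduction has $n=3N+1$, weights $O(N^4)$, and overhead $O(N^2)$. ∎

The exponent is tight. For a PIN, (8) is a minimum cut problem within $V_i$. The cut problems of one bisection round can be built in $O(n^2)$ time and have $O(n^2)$ edges in total. Almost-linear maximum flow [18] then gives total time $n^{3+o(1)}$ for polynomial weights.

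## V. Distributed Computation

In the distributed version of PAR [1, Section V], user $k$ forwards the entire entropy function on $V_k$, which has $2^k-1$ values. Consider any one-pass protocol in which each user knows the labels of its own packets and receives one message from its predecessor.

**Theorem V.1.** *Suppose that, in a deterministic protocol of this kind, user $k+1$ outputs $R_{\rm ACO}(V_{k+1})$ for every packet source. Then user $k$ needs at least $2^{2^k-k-1}$ distinct messages.*

*Proof.* Let $B=V_k$, and let $\mathcal E$ be any family of subsets of $B$ of size at least two. Let $F$ have one packet for each member of $\mathcal E$. Pad it with private packets of user 1 to a total of $M=2^k$.

Use Lemma IV.2 with $m=1$. Give each $b\in B$ a supply of $2\nu$ packets with fixed labels, of which $a_1$ holds the first $y_{1,b}$. The rest are private and do not affect $I$. The inputs of the first $k$ users depend only on $\mathcal E$, the input of $a_1$ depends only on $T_1$, and the total entropy depends on neither.

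The message therefore determines $\gamma(T)$ for every $T$. Since

$$\gamma(B)-\gamma(B\setminus S)=\sum_{b\in S}F(b)-F(S),$$

it determines $F$ up to a modular function. It thus determines the coefficients (5) of $F$ for $|e|\ge2$, and these identify $\mathcal E$. There are $2^{2^k-k-1}$ such families. ∎

## VI. Conclusion

The minimizations in PAR can encode linearly many unrelated SFM problems, even though they all concern one source. Its factor $n$ is therefore necessary, in entropy queries, for the cost curve and, relative to decision SFM, for the prefix sum-rates. On integer polymatroids, any polynomial improvement in the query complexity of its complete output is equivalent to the same improvement for SFM. With helpers, the prefix problem incurs a further factor $n$.

Our constructions use an ordering prescribed by arrival times or by costs. They give no bound for $R_{\rm ACO}(V)$ alone without helpers, or for the PSP of $V$ alone. We also do not know whether Theorem III.5 remains true when the users arrive in random order.

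## Appendix A: Proof of Lemma II.2

Assume $d\ge1$. For one oracle, an adversary can answer $d-1$ queries while leaving $\varphi$ undetermined. Run one such adversary for each oracle. When an oracle receives its $d$th query, commit to a consistent oracle, chosen with $\varphi$ true in the Boolean case. After fewer than $md$ queries, some value is still undetermined. In the Boolean case no value is known to be false, so the conjunction is undetermined too.

Now take a randomized algorithm with $q$ queries, and any distribution $\pi$ on oracles. Let $\pi'=\pi$ for the first problem. For the conjunction, let $\pi'$ be $\pi$ conditioned on $\varphi$ being true. If that event has probability zero, answering false is always correct under $\pi$.

Given one oracle, place it in a uniformly random position and fill the other positions with independent samples from $\pi'$. Run the algorithm, and stop if it tries to query the given oracle more than $12q/m$ times. On stopping, answer false for the conjunction and arbitrarily otherwise.

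If the input has distribution $\pi'$, its position is independent of the run. The expected number of queries to it is then at most $q/m$, so we stop with probability at most $1/12$. For the conjunction, stopping on a false input causes no error. The error under $\pi$ is therefore at most $5/12$.

By the minimax theorem, some algorithm with at most $12q/m$ queries has error at most $5/12$ on every input. A constant number of repetitions and a majority vote give $d=O(q/m)$. ∎

## Appendix B: Proof of Lemma III.7

We construct a family of packet instances on $2j$ elements with common parameters $c$ and $D$ and a common threshold $\theta$. Let $q_j$ be the deterministic complexity of deciding $\min g\ge\theta$ on this family.

For $j=1$, take two packets, held either by both users or by the first user only. Let $c=1$ and $\theta=0$. The minima are $0$ and $-1$, so $q_1\ge1$.

For $j>1$, choose any ordered pair of distinct elements $p,p'$. Choose any instance $h$ of the previous family on the set $B$ of the other $k=2j-2$ elements. Put

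$$K=2^kD,\qquad U=Ku(B),\qquad C=U+ck.$$

Give $B$ two independent packet sources with entropies $h$ and $Ku-h$, using Lemma III.3. Let $p$ observe the second source, and let $p'$ observe both. Give $C-c$ private packets to each user in $B$, and $2C$ to $p'$.

Use $C$ as the new value of $c$. For $S'=S\cap B$, the new objective is

$$g^+(S)=\begin{cases}Ku(S')-c|S'|,&p\notin S,\ p'\notin S,\\ U-c|S'|,&p\in S,\ p'\in S,\\ U+C-c|S'|,&p\notin S,\ p'\in S,\\ -D-ck+g(S'),&p\in S,\ p'\notin S.\end{cases}$$

The first three cases are at least $-ck$, and $\min g\le0$. So $\min g^+=\min g-D-ck$, and we take $\theta-D-ck$ as the new threshold. The new total entropy $U+(C-c)k+2C$ is independent of $p$, $p'$ and $h$. It is at most $2^{O(j)}D$, which gives $\log D=O(j^2)$ at level $j$.

We now use the halving adversary of [8]. It keeps a candidate set $Y$, initially all $2j$ elements. On a query $S$, it replaces $Y$ by the larger of $Y\setminus S$ and $Y\cap S$, and answers by the first or second case accordingly. In each of these cases the value depends only on $|S|$. The answers are thus consistent with every choice of $p,p'\in Y$ and every $h$.

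After $\lfloor\log_2j\rfloor$ queries, $|Y|\ge2$, and the adversary fixes $p,p'\in Y$. Each later query can be answered with at most one query to $h$. Hence $q_j\ge q_{j-1}+\lfloor\log_2j\rfloor$, and $q_j\ge j\log_2j-O(j)$. Lemma II.1 completes the proof. ∎

## Appendix C: Proof of Lemma IV.2

Fix $t$. For nonempty $T\subseteq B$, the partition $\mathcal P_{B\setminus T}$ has $|T|+1$ blocks and separates $|T|(k-1)-\binom{|T|}2$ pairs of base users. Its ratio in (1) is therefore

$$\varrho(T)=\frac{\gamma(T)+\sum_{b\in T}y_{t,b}}{|T|}+\mu\Big(k-\frac{|T|+1}2\Big).$$

Subadditivity and monotonicity give $0\le\gamma(T)\le M|T|$.

If $T\subsetneq T_t$, the second term exceeds its value at $T_t$ by at least $\mu/2=M$, and the first term is smaller by at most $M$. If $T\not\subseteq T_t$, then $\varrho(T)\ge t\nu+\nu/k=t\nu+k\mu$, whereas $\varrho(T_t)\le t\nu+M+(k-1)\mu$. So $T_t$ minimizes $\varrho$.

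Put $\lambda=\varrho(T_t)$. Then

$$I(b;B\setminus\{b\})\le M+(k-1)\mu<\nu\le\lambda<(m+1)\nu,$$

so Lemma III.1 applies. For every nonempty $T$,

$$f_\lambda[\mathcal P_{B\setminus T}]-f_\lambda[\mathcal P_B]=|T|(\varrho(T)-\lambda)\ge0.$$

The one-block partition is thus a minimizer, and $I(B\cup A_t)\ge\lambda$. The partition $\mathcal P_{B\setminus T_t}$ attains equality. ∎
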